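# On a Short Convergence Proof for Communication-Efficient Federated Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated ensemble can be trained by exchanging compressed logits on a shared dataset. Parfenov et al. [2026] proposed four methods of this kind and proved their convergence for smooth non-convex objectives, using coupled one-step recursions and three Lyapunov functions. In this work, we give one short proof for all four. We measure errors in a mean-square norm over the whole run and apply an elementary tracking lemma twice. The proof is self-contained and has no Lyapunov function or auxiliary parameters to tune. It gives the same bound under the same assumptions, for every step size allowed by the original theorems. A brief supplement covers the two reference-point variants from the same paper.

## 1 Introduction

In federated ensembling, each of $M$ clients trains its own model, and the models are coupled through their average prediction on $N$ shared observations. Let $x=(x_1,\dots,x_M)\in\mathbb R^{dM}$ collect the weights, and let $\hat f_i(x_m)\in\mathbb R^a$ be the logits of model $m$ on observation $i$. The objective is

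$$F(x)=\lambda F_{joint}(x)+F_{local}(x),\qquad F_{joint}(x)=\frac1N\sum_{i=1}^N\mathcal L\big(\overline f_i(x)\big),\qquad \overline f_i(x)=\frac1M\sum_{m=1}^M\hat f_i(x_m).\tag{1}$$

Clients compute $\nabla F_{local}$ on their own, whereas $\nabla F_{joint}$ requires an exchange of logits.

Parfenov et al. [2026], cited below as [P], reduce the cost of this exchange by skipping rounds, sampling observations and compressing messages. Their main result is that `JEF21`, `JPAGE`, `CJSAGA` and `CJPAGE` satisfy

$$\mathbb E\|\nabla F(\overline x^K)\|^2\le\frac{2\,(F(x^0)-F^*)}{\gamma K},\qquad \overline x^K\sim U\{x^0,\dots,x^{K-1}\},\tag{2}$$

under explicit bounds on the step size $\gamma$ [P, Corollary D.1, Theorems D.3 and D.4]. Their proof is the only one we know. It derives recursions for each random branch of an iteration, introduces nine parameters through Young's inequality, and balances three Lyapunov functions.

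**Our contribution.** We replace this calculation with two observations.

(i) The stored logits and the gradient estimator behave in the same way. Each follows a moving target and is corrected with probability $p$. In a norm taken over the whole run, one quadratic inequality controls any such process (Lemma A.1). Local steps are therefore analyzed only once.

(ii) With exact logits, the `CJSAGA` rule returns the exact gradient and the `CJPAGE` rule is the `PAGE` update. In both cases compression adds just two terms, which the triangle inequality handles. All four methods thus share one estimate.

## 2 Brief Related Work

**Variance reduction.** Our descent inequality is Lemma 2 of Li et al. [2021]. The identity for the error of a recursive estimator is standard in analyses of `SARAH` [Nguyen et al., 2017] and `PAGE` [Li et al., 2021]. Li [2021] gives a short Lyapunov proof for `PAGE` without compression or skipped rounds. Comparing accumulated errors with accumulated step lengths is also familiar, for example from `SpiderBoost` [Wang et al., 2019].

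**Error feedback.** The contraction of the stored states comes from `EF21` [Richtárik et al., 2021]. Fatkhullin et al. [2025] combine it with partial participation and with `PAGE`, and Richtárik et al. [2022] unify it with lazy aggregation. These works compress gradients. Valdeira et al. [2024] apply `EF21` to intermediate representations, which is closer to (1). Our bound (5) on the effect of inexact logits is [P, Lemma D.1] and has an analogue in Lemma 1 of Valdeira et al. The split of the `CJPAGE` error into an exact part and a compression part appears in [P, (35)].

**Small-gain arguments.** Bounding the norm of one whole sequence by that of another is the small-gain approach of control theory [Zames, 1966]. Related arguments in distributed optimization are due to Xu et al. [2015] and Nedić et al. [2017]. We borrow this viewpoint. What we add is the tracking lemma for randomly skipped corrections and the reduction of all the methods to it. The borrowed inequalities are reproved below.

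## 3 Four Methods in a Common Form

### 3.1 Compression preliminaries

**Definition 3.1.** A possibly random map $\mathcal Q$ is a *contractive compressor with parameter* $\beta\in(0,1]$ if $\mathbb E\|\mathcal Q(v)-v\|^2\le(1-\beta)\|v\|^2$ for every $v\in\mathbb R^a$.

We fix compressors $\mathcal Q_1,\mathcal Q_2$ with parameters $\alpha_1,\alpha_2$.

A *table* $u=(u_1,\dots,u_N)$ has one vector, or row, for each shared observation. We write

$$\|u\|^2=\frac1N\sum_{i=1}^N\|u_i\|^2,\qquad \mathsf A u=\frac1N\sum_{i=1}^Nu_i,\qquad \mathsf A_Iu=\frac1{|I|}\sum_{i\in I}u_i.$$

The table $f(x)$ of true logits has rows $f_i(x)=(\hat f_i(x_1),\dots,\hat f_i(x_M))$. The table $h$ of stored logits has rows $h_i=(h_{i,1},\dots,h_{i,M})$. Gradients computed from stored and true logits form the tables $\Psi$ and $\Phi$:

$$\Psi_i(h,x)=\lambda\Big(\frac{\partial\overline f_i}{\partial x}(x)\Big)^{\!\top}\nabla\mathcal L\Big(\frac1M\sum_{m=1}^Mh_{i,m}\Big),\qquad \Phi(x)=\Psi(f(x),x).$$

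By the chain rule, $\mathsf A\Phi(x)=\lambda\nabla F_{joint}(x)$.

### 3.2 Algorithm

Fix $p\in(0,1]$, $q\in[0,1]$ and $b\in\{1,\dots,N\}$. Every draw below uses fresh randomness.

**Algorithm 1.** Given $x^0$, set $h^0=f(x^0)$ and $\hat g^0=\mathsf A\Phi(x^0)$. For $k=1,\dots,K$:

1. Set $x^k=x^{k-1}-\gamma\big(\hat g^{k-1}+\nabla F_{local}(x^{k-1})\big)$.
2. With probability $q$, take $\chi^k=0$, $I_k=\{1,\dots,N\}$ and $\mathcal Q=\mathcal Q_1$. Otherwise take $\chi^k=1$, a uniformly random $b$-subset $I_k$ and $\mathcal Q=\mathcal Q_2$.
3. Form a candidate $h_+^k$ from $h^{k-1}$ by adding $\mathcal Q\big(\hat f_i(x_m^k)-h_{i,m}^{k-1}\big)$ to each entry $(i,m)$ with $i\in I_k$.
4. Form a candidate $\hat g_+^k$ by one of the rules below.
5. With probability $p$, set $(h^k,\hat g^k)=(h_+^k,\hat g_+^k)$. Otherwise set $(h^k,\hat g^k)=(h^{k-1},\hat g^{k-1})$.

In [P], the coin in Line 5 is tossed first, and Lines 2–4 run only on success. The iterates have the same law in either order.

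We drop the index $k$ when referring to whole sequences, and write $u_-$ for the delayed sequence $u_-^k=u^{k-1}$. The two rules are

$$\hat g_+=\mathsf A_I\Psi(h_+,x)-(\mathsf A_I-\mathsf A)\Psi(h_-,x),\tag{SAGA}$$

$$\hat g_+=\mathsf A_I\Psi(h_+,x)+\chi\big[\hat g_--\mathsf A_I\Psi(h_-,x_-)\big].\tag{PAGE}$$

Rule (SAGA) gives `JEF21` for $q=1$, `CJSAGA` for $q=0$, and the generalized Algorithm 5 of [P] for arbitrary $q$. Rule (PAGE), for which we require $q>0$, gives `CJPAGE`. Replacing $\Psi(\cdot,x)$ by $\Phi(x)$ in it gives `JPAGE`.

### 3.3 Theoretical analysis

The assumptions are those of [P]. As there, the maps $\hat f_i$ are differentiable.

**Assumption 3.1.** *The gradient $\nabla F$ is $L$-Lipschitz.*

**Assumption 3.2.** *Each $\hat f_i$ is $\tilde L_{\hat f}$-Lipschitz.*

**Assumption 3.3.** *The gradient $\nabla\mathcal L$ is $L_{\mathcal L}$-Lipschitz.*

**Assumption 3.4.** *The gradient of each $\mathcal L\circ\overline f_i$ is $L_{joint}$-Lipschitz.*

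**Assumption 3.5.** *The function $F$ is bounded below by $F^*\in\mathbb R$.*

We abbreviate

$$J=\lambda L_{joint},\qquad D=\frac{\lambda L_{\mathcal L}\tilde L_{\hat f}^2}{M},\qquad \alpha=q\alpha_1+(1-q)\frac bN\alpha_2.$$

**Theorem 3.1.** *Suppose Assumptions 3.1–3.5 hold. Put $\theta=1$ for rule (SAGA), $\theta=q$ for rule (PAGE), and*

$$C=\frac2{p\theta}\Big(J+\frac{4D}\alpha\Big).$$

*If $\gamma>0$ and $\gamma L+\gamma^2C^2\le1$, then Algorithm 1 satisfies (2) for every $K\ge1$. In particular, $\gamma\le1/(L+C)$ suffices. For `JPAGE`, the statement holds with $D=0$ and without Assumptions 3.2 and 3.3.*

The full proof is in Appendix A. One application of Lemma A.1 bounds the error of the stored logits by the step lengths. A second bounds the error of $\hat g$ by $C$ times the step lengths (Theorem A.1). The negative term of the descent inequality then absorbs this error.

For complexity we follow the accounting of [P]. Initialization is not counted, $a$ and $F(x^0)-F^*$ are treated as constants, and a message from $\mathcal Q_j$ costs an $\mathcal O(\alpha_j)$ fraction of an uncompressed one. For `JPAGE` we take $\alpha_1=\alpha_2=1$.

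**Corollary 3.1** (the guarantees of [P])**.** *Under the assumptions of Theorem 3.1, bound (2) holds for all $0<\gamma\le\gamma_0$, with $\gamma_0$ as in Table 1. For $\gamma=\gamma_0$, the accuracy $\mathbb E\|\nabla F(\overline x^K)\|^2\le\varepsilon$ is reached after*

$$K=\mathcal O\Big(\frac1\varepsilon\Big[L+\frac J{p\theta}+\frac D{p\theta\alpha}\Big]\Big)$$

*iterations. In expectation, each client sends $\mathcal O(pN\alpha K)$ bits. It makes $\mathcal O(pNK)$ joint oracle calls under (SAGA) and $\mathcal O\big(p(qN+(1-q)b)K\big)$ under (PAGE).*

Table 1: The step sizes of [P] satisfy the condition of Theorem 3.1.

| Method | $\gamma_0$ in [P] | Upper bound on $\gamma_0(L+C)$ |
|---|---|---|
| `JEF21`, `CJSAGA`, generalized algorithm | $\min\big\{\frac1{4L},\frac p{2\sqrt6J},\frac{p\alpha}{30D}\big\}$ | $\frac14+\frac1{\sqrt6}+\frac4{15}<0.93$ |
| `JPAGE` | $\min\big\{\frac1{2L},\frac{pq}{4J}\big\}$ | $\frac12+\frac12=1$ |
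| `CJPAGE` | $\min\big\{\frac1{4L},\frac{pq}{10J},\frac{pq\alpha}{50D}\big\}$ | $\frac14+\frac15+\frac4{25}=0.61$ |

**Discussion.** This recovers Corollaries 3.1 and 4.1–4.3 of [P], including the numerical constants in their step sizes. The proof does not use the $1/b$ variance bound for mini-batches. It needs only that each observation enters a batch of size $b$ with probability $b/N$. It therefore also covers, for example, sampling one block of a fixed partition into equal parts.

## 4 Methods with a Reference Point

Appendices E and F of [P] modify `JPAGE` and `CJPAGE` so that larger batches improve the rate. Let $\omega^0=x^0$. Set $\omega^k=x^k$ when Line 5 accepts the candidates, and $\omega^k=\omega^{k-1}$ otherwise. Then `CJPAGE*` is Algorithm 1 with $q>0$ and

$$\hat g_+=\mathsf A\Psi(h_+,x)+\chi\Big[\hat g_--\mathsf A\Psi(h_-,x)+\mathsf A_I\big(\Psi(h_-,x)-\Psi(h_-,\omega_-)\big)\Big].\tag{3}$$

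When $\chi=1$, the rows outside $I$ cancel between the two full averages. Replacing $\Psi(\cdot,x)$ by $\Phi(x)$ gives `JPAGE*`.

**Theorem 4.1.** *Put $r=\frac{1-q}{qb}$. Theorem 3.1 holds for `CJPAGE*` with $C$ replaced by*

$$C_*=\frac2p\,(1+\sqrt r)\Big(J+\frac{3D}\alpha\Big).$$

*For `JPAGE*`, it holds with $D=0$ and without Assumptions 3.2 and 3.3. The resulting step-size ranges contain those of [P, Theorems E.1 and F.1].*

**Discussion.** The proof, in Appendix B, applies the same lemma to the gradient table at the reference point. The only extra ingredient is the variance of a sample mean.

## 5 Conclusion

The guarantees for all six methods of [P] follow from one tracking lemma and the descent inequality. The lemma divides the drift of the target by $p$, but does not divide the error introduced by a correction by $p$. This is why it can be applied twice while paying for local steps only once.

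## 6 Limitations and future work

**Scope.** We simplify the analysis and do not improve the order of the rates. The one-step inequalities of [P, Theorems D.1 and D.2], which serve there as intermediate steps toward (2), are bypassed and not reproved.

**Assumptions.** Like [P], we use exact initialization and exact local gradients. Stochastic local gradients and downlink compression are not treated.

## References

I. Fatkhullin, I. Sokolov, E. Gorbunov, Z. Li, and P. Richtárik. EF21 with bells & whistles: Six algorithmic extensions of modern error feedback. *Journal of Machine Learning Research*, 26(189):1–50, 2025.

Z. Li. A short note of PAGE: Optimal convergence rates for nonconvex optimization. *arXiv:2106.09663*, 2021.

Z. Li, H. Bao, X. Zhang, and P. Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. In *ICML*, 2021.

A. Nedić, A. Olshevsky, and W. Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. *SIAM Journal on Optimization*, 27(4), 2017.

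L. M. Nguyen, J. Liu, K. Scheinberg, and M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. In *ICML*, 2017.

[P] V. Parfenov, M. Aleksandrov, D. Medyakov, D. Bylinkin, and A. Beznosikov. On communication-efficient training of ensembles in federated learning. In *NeurIPS*, 2026. arXiv:2612.20578.

P. Richtárik, I. Sokolov, and I. Fatkhullin. EF21: A new, simpler, theoretically better, and practically faster error feedback. In *NeurIPS*, 2021.

P. Richtárik, I. Sokolov, I. Fatkhullin, E. Gasanov, Z. Li, and E. Gorbunov. 3PC: Three point compressors for communication-efficient distributed training and a better theory for lazy aggregation. *arXiv:2202.00998*, 2022.

P. Valdeira, J. Xavier, C. Soares, and Y. Chi. Communication-efficient vertical federated learning via compressed error feedback. *arXiv:2406.14420*, 2024.

Z. Wang, K. Ji, Y. Zhou, Y. Liang, and V. Tarokh. SpiderBoost and momentum: Faster variance reduction algorithms. In *NeurIPS*, 2019.

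J. Xu, S. Zhu, Y. C. Soh, and L. Xie. Augmented distributed gradient methods for multi-agent optimization under uncoordinated constant stepsizes. In *IEEE Conference on Decision and Control*, 2015.

G. Zames. On the input-output stability of time-varying nonlinear feedback systems, Part I. *IEEE Transactions on Automatic Control*, 11(2), 1966.

## A Missing proofs

### A.1 General inequalities and additional notation

**Lipschitz bounds.** Assumptions 3.2 and 3.4 give, respectively,

$$\|f(x)-f(x')\|\le\tilde L_{\hat f}\|x-x'\|,\qquad\|\Phi(x)-\Phi(x')\|\le J\|x-x'\|.\tag{4}$$

Let $R(h,x)=\Psi(h,x)-\Phi(x)$. Averaging $M$ blocks is a linear map of norm $M^{-1/2}$. Hence the Jacobian of $\overline f_i$ has norm at most $\tilde L_{\hat f}/\sqrt M$, and the arguments of $\nabla\mathcal L$ in $\Psi_i$ and $\Phi_i$ differ by at most $\|h_i-f_i(x)\|/\sqrt M$. By Assumption 3.3,

$$\|R_i(h,x)\|\le\kappa\|h_i-f_i(x)\|,\qquad\kappa=\lambda L_{\mathcal L}\tilde L_{\hat f}/M.\tag{5}$$

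**Sampling.** The *past* at iteration $k$ consists of the draws of all earlier iterations. It determines $x^k$, $h^{k-1}$ and $\hat g^{k-1}$. Let $\mathbb E'$ denote expectation given the past and $\chi^k$. Under this conditioning, each $i$ lies in $I_k$ with probability $|I_k|/N$. So a table $u$ determined by the past satisfies $\mathbb E'\mathsf A_{I_k}u=\mathsf Au$. Bounding the variance by the second moment and using Jensen's inequality gives

$$\mathbb E'\|(\mathsf A_{I_k}-\mathsf A)u\|^2\le\mathbb E'\|\mathsf A_{I_k}u\|^2\le\mathbb E'\frac1{|I_k|}\sum_{i\in I_k}\|u_i\|^2=\|u\|^2.\tag{6}$$

**The norm of a run.** For a random sequence of vectors or tables, set

$$\|u\|_K=\Big(\sum_{k=1}^K\mathbb E\|u^k\|^2\Big)^{1/2}.$$

This $L^2$ norm obeys the triangle inequality, and $\|u_-\|_K\le\|u\|_K$ whenever $u^0=0$. All sequences generated by the algorithms have finite norm. This follows by induction on $k$, because (4), (5), Assumption 3.1 and Definition 3.1 give every update at most linear growth in root mean square.

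### A.2 Analysis of a generalized iteration

**Lemma A.1** (Tracking)**.** *Let $y,z,z_+$ be square-integrable sequences with $z^0=y^0$. Suppose $z^k=z_+^k$ with probability $p$ and $z^k=z^{k-1}$ otherwise, the choice being independent of $(y^k,z^{k-1},z_+^k)$. Let $S\ge\|y-y_-\|_K$ and put $V=\|z-y\|_K+S$. Then*

$$\|z_--y\|_K\le\|z_--y_-\|_K+S\le V.\tag{7}$$

*Moreover, for $\theta\in(0,1]$ and $W\ge0$,*

$$\|z_+-y\|_K\le\sqrt{1-\theta}\,V+W\quad\Longrightarrow\quad V\le\frac2\theta\Big(\frac Sp+W\Big).\tag{8}$$

*Proof.* The triangle inequality and $z^0=y^0$ give (7). Averaging over the choice, and then using (7) and the hypothesis of (8), we get

$$V^2-2SV\le\|z-y\|_K^2=(1-p)\|z_--y\|_K^2+p\|z_+-y\|_K^2\le(1-p)V^2+p\big(\sqrt{1-\theta}\,V+W\big)^2.$$

This rearranges to

$$\theta V^2\le\frac{2SV}p+W\big(2\sqrt{1-\theta}\,V+W\big).$$

If $\theta V\le W$, the conclusion is immediate. Otherwise the last bracket is at most $(2-\theta)V+\theta V=2V$, and we divide by $\theta V>0$. □

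**Theorem A.1** (Oracle distortion bound)**.** *Put $e=\hat g-\mathsf A\Phi(x)$ and $\delta=\|x-x_-\|_K$. In the setting of Theorem 3.1, with any $\gamma>0$, we have $\|e\|_K\le C\delta$.*

*Proof.* **Step 1: the stored logits.** For `JPAGE` we have $R=0$, so we skip this step and read $\kappa H$ as $0$ below.

Use Lemma A.1 with $z=h$, $y=f(x)$ and $S=\tilde L_{\hat f}\delta$, and denote its $V$ by $H$. By Definition 3.1, Line 3 multiplies the squared error of a selected row by at most $1-\alpha_1$ or $1-\alpha_2$ in expectation, according to the branch. It leaves the other rows unchanged. Therefore

$$\|h_+-f(x)\|_K^2\le\Big[q(1-\alpha_1)+(1-q)\Big(1-\frac bN\alpha_2\Big)\Big]\|h_--f(x)\|_K^2\le(1-\alpha)H^2.\tag{9}$$

Apply (8) with $\alpha$ in place of $\theta$ and $W=0$. Since $\kappa\tilde L_{\hat f}=D$, we obtain

$$\kappa H\le\frac{2D}{p\alpha}\,\delta.\tag{10}$$

This quantity bounds all the compression errors:

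$$\|R(h_-,x)\|_K,\quad\|R(h_-,x_-)\|_K,\quad\|\mathsf A_IR(h_+,x)\|_K\ \le\ \kappa H.\tag{11}$$

The first two bounds follow from (5) and (7). In the third, $h_+$ depends on $I$. We use Jensen's inequality and (5), then average over the compressor, and only then over the batch:

$$\begin{aligned}\mathbb E\|\mathsf A_{I_k}R(h_+^k,x^k)\|^2&\le\mathbb E\frac{\kappa^2}{|I_k|}\sum_{i\in I_k}\|h_{+,i}^k-f_i(x^k)\|^2\\&\le\mathbb E\frac{\kappa^2}{|I_k|}\sum_{i\in I_k}\|h_i^{k-1}-f_i(x^k)\|^2=\kappa^2\,\mathbb E\|h^{k-1}-f(x^k)\|^2.\end{aligned}$$

Summing over $k$ and using (7) completes the proof of (11).

**Step 2: the estimator.** Use Lemma A.1 with $z=\hat g$, $y=\mathsf A\Phi(x)$ and $S=J\delta$, so that $V=\|e\|_K+J\delta$. Substituting $\Psi=\Phi+R$ into the two rules gives

$$\begin{aligned}\text{(SAGA):}\quad\hat g_+-y&=\mathsf A_IR(h_+,x)-(\mathsf A_I-\mathsf A)R(h_-,x),\\ \text{(PAGE):}\quad\hat g_+-y&=\mathsf A_IR(h_+,x)-\chi\,\mathsf A_IR(h_-,x_-)+\chi\big[e_-+(\mathsf A_I-\mathsf A)\big(\Phi(x)-\Phi(x_-)\big)\big].\end{aligned}$$

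By (6) and (11), each term containing $R$ has norm at most $\kappa H$. The variable $\chi^k$ equals $1$ with probability $1-q$, independently of the past. Hence, by (4), (6) and (7), the remaining term in (PAGE) has norm at most

$$\sqrt{1-q}\,\big(\|e_-\|_K+J\delta\big)\le\sqrt{1-q}\,V.$$

Both rules thus satisfy $\|\hat g_+-y\|_K\le\sqrt{1-\theta}\,V+2\kappa H$. By (8) and (10),

$$\|e\|_K\le V\le\frac2\theta\Big(\frac{J\delta}p+2\kappa H\Big)\le C\delta.\qquad\square$$

### A.3 Guarantees for the four methods

*Proof of Theorem 3.1.* We have $x^{k+1}=x^k-\gamma G^k$ with $G^k=\nabla F(x^k)+e^k$. By Assumption 3.1 and the expansion of $\|e^k\|^2=\|G^k-\nabla F(x^k)\|^2$,

$$\begin{aligned}F(x^{k+1})-F(x^k)&\le-\gamma\langle\nabla F(x^k),G^k\rangle+\frac{L\gamma^2}2\|G^k\|^2\\&=-\frac\gamma2\Big(\|\nabla F(x^k)\|^2+(1-\gamma L)\|G^k\|^2-\|e^k\|^2\Big).\end{aligned}$$

Take expectations and sum over $k=0,\dots,K-1$. Here $\sum_k\mathbb E\|G^k\|^2=\delta^2/\gamma^2$. Since $e^0=0$, Theorem A.1 gives $\sum_k\mathbb E\|e^k\|^2\le C^2\delta^2$. Together with Assumption 3.5, this yields

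$$\sum_{k=0}^{K-1}\mathbb E\|\nabla F(x^k)\|^2\le\frac{2(F(x^0)-F^*)}\gamma-\big(1-\gamma L-\gamma^2C^2\big)\frac{\delta^2}{\gamma^2}.$$

The last bracket is nonnegative, and dividing by $K$ gives (2). Finally, $\gamma(L+C)\le1$ implies $\gamma^2C^2\le\gamma C\le1-\gamma L$. □

*Proof of Corollary 3.1.* Bound each term of $\gamma_0\big(L+\frac{2J}{p\theta}+\frac{8D}{p\theta\alpha}\big)$ using the matching entry of the minimum defining $\gamma_0$. This gives the last column of Table 1, so Theorem 3.1 applies. By (2), $K=\mathcal O(1/(\gamma_0\varepsilon))$ iterations suffice.

An iteration communicates with probability $p$. Its expected message size is then $\mathcal O(qN\alpha_1+(1-q)b\alpha_2)=\mathcal O(N\alpha)$. It evaluates $\mathcal O(N)$ rows under (SAGA) and $\mathcal O(|I_k|)$ rows under (PAGE). □

## B Recovering the Guarantees with a Reference Point

*Proof of Theorem 4.1.* Step 1 of Theorem A.1 does not depend on the rule for $\hat g_+$, so (9)–(11) still hold. For `JPAGE*` we again read $\kappa H$ as $0$. By the argument of Section A.3, it suffices to show that $\|e\|_K\le C_*\delta$.

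**The reference table.** Let $T=\Psi(h,\omega)$. Use Lemma A.1 with $z=T$, $z_+=\Psi(h_+,x)$, $y=\Phi(x)$ and $S=J\delta$. By (5) and (9), $\|z_+-y\|_K\le\kappa H$. So (8) with $\theta=1$ gives $V\le2J\delta/p+2\kappa H$.

The table $Z=\Psi(h_-,x)-T_-$ is determined by the past and equals $R(h_-,x)-(T_--\Phi(x))$. By (7), (10) and (11),

$$\|T-\Phi(x)\|_K,\quad\|Z\|_K\ \le\ V+\kappa H\ \le\ B:=\frac2p\Big(J+\frac{3D}\alpha\Big)\delta.$$

**The sampling noise.** Let $n=\hat g-\mathsf AT$, so that $n^0=0$. If Line 5 rejects the candidates, $n$ is unchanged. If it accepts them, (3) gives

$$n=\chi\big[n_-+(\mathsf A_I-\mathsf A)Z\big].$$

Given the past and $\chi=1$, the term $(\mathsf A_I-\mathsf A)Z$ has mean zero and second moment at most $\|Z\|^2/b$. To see this, expand its square in the centered rows $v_i=Z_i-\mathsf AZ$. The diagonal terms contribute $\|v\|^2/b\le\|Z\|^2/b$. The other terms contribute at most zero, because all pairs are equally likely and $\sum_{i\ne j}\langle v_i,v_j\rangle=-\sum_i\|v_i\|^2$. Consequently,

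$$\|n\|_K^2\le(1-pq)\|n_-\|_K^2+\frac{p(1-q)}bB^2.$$

Since $\|n_-\|_K\le\|n\|_K$, we get $\|n\|_K\le\sqrt r\,B$. As $e=n+\mathsf A(T-\Phi(x))$, it follows that $\|e\|_K\le(1+\sqrt r)B=C_*\delta$.

**The original step sizes.** Theorems E.1 and F.1 of [P] require $\gamma L\le\frac12$ and $20\gamma^2\Lambda\le p^2$, where, respectively,

$$\Lambda=(1+2r)J^2\qquad\text{and}\qquad\Lambda=\Big(\frac32+9r\Big)J^2+18rD^2+12(1+9r)\frac{D^2}{\alpha^2}.$$

The Cauchy–Schwarz inequality gives

$$(1+\sqrt r)^2\le\frac32(1+2r),\qquad\Big(J+\frac{3D}\alpha\Big)^2\le\frac{17}{12}\Big(\frac32J^2+\frac{12D^2}{\alpha^2}\Big).$$

Hence $p^2C_*^2\le6\Lambda$ in the first case, where $D=0$, and $p^2C_*^2\le\frac{17}2\Lambda$ in the second. In both cases $\gamma L+\gamma^2C_*^2\le\frac12+\frac{17}{40}<1$. □
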